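# The Bock iteration in large samples: the exact rate, and convergence from the data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bock iteration estimates parameters in an ordinary differential equation (ODE) by imposing the discretized equation as a constraint on a least squares fit. Osborne gave the estimate $O(\sigma n^{-1/2})$ for its first order convergence rate multiplier $\varpi_n$ when the $n$ measurement errors are independent and normal. This result is strengthened here for smooth, locally identifiable models on a fixed interval, discretized by the trapezoidal rule. First, $\varpi_n$ is expressed, up to a second order remainder, as an explicit functional of the partial sums of the errors. For independent, identically distributed, centred errors of finite variance, this gives the limit law of $n^{1/2}\varpi_n$ and the exact almost sure rate. Normality is not needed. Second, the iteration contracts on a neighbourhood whose size does not depend on $n$. Third, suppose that the ODE is affine in its parameters and unobserved states jointly, and that the errors are independent and centred with bounded variance. Start the observed states at block means of the data and the other variables at arbitrary fixed values. Then, with probability tending to one, the undamped iteration converges to the least squares estimate, and its $j$th iterate is within $O_p(n^{-j/2})$ of it. The raw data can replace the block means if the ODE is also affine in each observed state separately and the error components are independent.

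## 1 Introduction

Consider the model and observations
$$
\frac{dx}{dt}=f(t,x),\quad x\in R^m,\qquad y_i=\mathcal Ox^*(t_i)+\varepsilon_i\in R^k,\quad i=1,\dots,n,
$$
where $x^*$ is a solution on $[0,1]$, $t_i=(i-1)h$ and $h=1/(n-1)$. Parameters are treated as states with zero derivative. The simultaneous form of the estimation problem is to minimize
$$
\Phi(x)=\frac1{2n}\sum_{i=1}^n|y_i-\mathcal Ox_i|^2
$$
subject to
$$
c_i(x)=x_{i+1}-x_i-\frac h2\big(f(t_i,x_i)+f(t_{i+1},x_{i+1})\big)=0,\qquad 1\le i<n. \tag{1}
$$
The Lagrangian is $\Phi+\sum_i\lambda_i^Tc_i$. Put $A=\nabla^2\Phi$, $C=\nabla c$ and $B=\sum_i\nabla^2(\lambda_i^Tc_i)$. The Bock iteration [2] is Newton's method for the necessary conditions with $B$ omitted. Equivalently, it replaces the current estimate $z$ by
$$
Tz=\arg\min_x\{\Phi(x):\ c(z)+C(z)(x-z)=0\}. \tag{2}
$$
The new Lagrange multipliers are those of (2), so the old ones play no part. At a stationary point $(\hat x,\hat\lambda)$ the convergence rate multiplier is the spectral radius
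$$
\varpi_n=\varpi\left(\begin{bmatrix}A&C^T\\ C&0\end{bmatrix}^{-1}\begin{bmatrix}B&0\\0&0\end{bmatrix}\right).
$$

Two assumptions are made throughout. The first is that $f\in C^3([0,1]\times R^m)$. The second is the local identifiability condition
$$
M=\int_0^1X^T\mathcal O^T\mathcal OX\,dt\succ0,\qquad\text{where } X'=f_x(t,x^*)X,\quad X(0)=I. \tag{3}
$$

Under a hypothesis equivalent to (3), Osborne [10, Theorem 10] gives $\varpi_n=O(\sigma n^{-1/2})$ for independent normal errors with standard deviation $\sigma$. He uses normality to identify the multiplier recurrence with a discretized stochastic differential equation, and notes that the corresponding Gauss-Newton result [9] needs only independence and bounded variance. His theorem is an upper bound on a derivative at the solution. It does not say from which starting values the solution is reached, or when the fast rate sets in.

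Several other results are relevant. Deterministic local contraction theory is due to Bock [2, 3]. Baumgärtner, Messerer and Diehl [1] show that the simultaneous and sequential Gauss-Newton methods have the same asymptotic rate. The description of the Gauss-Newton rate by residual and normal curvature is classical [12], and Efron and Hinkley [6] relate curvature to the fluctuation of observed information about expected information. These ideas suggest the form of the expansion in Section 4.

Starting the states at the measurements is Bock's device. It is known in the multiple shooting literature, and to my knowledge is also due to him, that one step then recovers linearly occurring parameters, up to discretization error, from exact and dense observations of all states. For noisy data, separate procedures have been designed to supply a starting value. Examples are the convex approximation of Bonilla et al. [4] and the $\sqrt n$-consistent smoothing estimator of Gugushvili and Klaassen [8]. Dattner and Gugushvili [5] follow such an estimator with one Newton step. The gain from repeated steps after a consistent start is studied by Robinson [13]. Section 5 identifies a class of partially observed models for which the Bock iteration needs no preliminary parameter estimate.

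The paper is arranged as follows. Section 2 estimates a single step in terms of partial sums, uniformly in $n$. Section 3 constructs the stationary point, bounds its Lagrange multipliers and gives a region of contraction. Section 4 determines $\varpi_n$ to first order and draws the statistical conclusions (Theorem 6 and Corollary 7). Section 5 treats models that are affine in the unobserved variables. For these the $O_p(n^{-1/2})$ reduction per step is shown to hold from the first step, when the observed states are started from the data (Theorem 10). The probability results used are stated in the Appendix.

## 2 Estimating a single Bock step

Write $|\cdot|$ for the Euclidean norm and the induced matrix norm. For a vector or matrix valued grid function $a=(a_1,\dots,a_n)$ put
$$
\|a\|_\infty=\max_i|a_i|,\qquad \|a\|_2^2=\frac1n\sum_i|a_i|^2,\qquad \langle a,b\rangle=\frac1n\sum_ia_i^Tb_i,
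$$
$$
\|a\|_V=\|a\|_\infty+\sum_{i<n}|a_{i+1}-a_i|,\qquad \|a\|_S=\max_j\Big|\frac1n\sum_{i\le j}a_i\Big|.
$$
The last norm is familiar from the stability theory of difference schemes as Spijker's norm. Products are taken pointwise, functions of $t$ are identified with their samples, and $f(x)$ denotes the grid function $f(t_i,x_i)$.

Clearly $\|a\|_S\le\|a\|_2\le\|a\|_\infty$. Summation by parts and the Cauchy-Schwarz inequality give
$$
\|ab\|_S\le\|a\|_S\|b\|_V,\qquad |\langle b,a\rangle|\le\|a\|_S\|b\|_V,\qquad \|ab\|_S\le\|a\|_2\|b\|_2. \tag{4}
$$
Define $(\mathcal Ig)_j=\frac h2\sum_{i<j}(g_i+g_{i+1})$. Then (1) reads $x=x_1+\mathcal If(x)$, and
$$
\|\mathcal Ig\|_\infty\le3\|g\|_S,\qquad \|\mathcal Ig\|_V\le4\|g\|_2. \tag{5}
$$
The local error of the trapezoidal rule gives
$$
\|g-g(0)-\mathcal Ig'\|_V=\begin{cases}O(h),&g\in C^2[0,1],\\ O(h^2),&g\in C^3[0,1].\end{cases} \tag{6}
$$

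The positive constants $K$ and $c$, and those implied by $O(\cdot)$, may change from line to line. They depend on $f$, $\mathcal O$, $x^*$ and on any stated bound $R$, but not on $n$ or on the error vector. It is assumed that $n$ exceeds a threshold depending on the same quantities.

**Lemma 1** *Let $J$ be an $m\times m$ matrix grid function with $\|J\|_2\le R$. Then $w=b+\mathcal I(Jw)$ has a unique solution for every $b$, and*
$$
\|w\|_\infty\le K\|b\|_\infty,\qquad \|w\|_V\le K\|b\|_V.
$$

**Proof.** For large $n$, $h|J_i|\le h\sqrt nR\le1$. Hence the equations determine $w_1,w_2,\dots$ in turn, and
$$
|w_j|\le2\|b\|_\infty+2h\sum_{i<j}|J_i||w_i|.
$$
Since $h\sum|J_i|\le2R$, the discrete Gronwall inequality gives $\|w\|_\infty\le2e^{4R}\|b\|_\infty$. By (5), $\|w-b\|_V\le4R\|w\|_\infty$. ■

Let $Z(J)$ solve $Z=I+\mathcal I(JZ)$. When $J=f_x(z)$, its columns form a basis of the null space of $C(z)$. Put $J^*=f_x(x^*)$ and $Z^*=Z(J^*)$. If $\|J\|_2,\|\tilde J\|_2\le R$, then Lemma 1, (5) and (6) give
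$$
\|Z(J)\|_V\le K,\qquad \|Z(J)-Z(\tilde J)\|_V\le K\|J-\tilde J\|_2,\qquad \|Z^*-X\|_V\le Kh. \tag{7}
$$

**Remark 2** The hypothesis in [10] is that $E=Q^T\operatorname{diag}(\mathcal O^T\mathcal O)Q$ has a bounded inverse, where $Q$ is an orthonormal basis of the null space of $C$. The eigenvalues of $E$ are those of $\langle Z,Z\rangle^{-1}\langle\mathcal OZ,\mathcal OZ\rangle$. Along any sequence of points tending uniformly to $x^*$, this matrix tends to $(\int X^TX)^{-1}M$, by (7). So that hypothesis is equivalent to (3).

Let $\Pi$ be the orthogonal projector onto the null space of $\mathcal O$. The next lemma is a quantitative form of the standard fact that output injection preserves observability. It requires only the unobserved columns of $J$ to be close to those of $J^*$, and only in the sense of partial sums.

**Lemma 3** *For each $R$ there is $\delta_R>0$ such that, if*
$$
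\|J\|_2\le R,\qquad \|(J-J^*)\Pi\|_S\le\delta_R, \tag{8}
$$
*then $\|\mathcal OZ(J)a\|_2\ge c|a|$ for all $a\in R^m$.*

**Proof.** Put $w=Z(J)a$. Then
$$
w-Z^*a=\mathcal I\big(J^*(w-Z^*a)\big)+\mathcal I\big((J-J^*)w\big).
$$
Split $w=\Pi w+(I-\Pi)w$ in the last term, and note that $|(I-\Pi)w_i|\le K|\mathcal Ow_i|$. Lemma 1, (4), (5) and (7) give
$$
\|w-Z^*a\|_\infty\le K\big(\delta_R|a|+\|\mathcal Ow\|_2\big).
$$
By (7), $\langle\mathcal OZ^*,\mathcal OZ^*\rangle=M+O(h)$. Hence
$$
|a|\le K\|\mathcal OZ^*a\|_2\le K\big(\delta_R|a|+\|\mathcal Ow\|_2\big),
$$
with $K$ independent of $\delta_R$. Choose $\delta_R$ so that $K\delta_R\le1/2$. ■

**Lemma 4** *Let $J=f_x(z)$ satisfy (8). Then $Tz$ and its multipliers are uniquely defined and are continuous at $z$. For any grid function $x$ put*
$$
\rho=f(z)+J(x-z)-f(x),\qquad \tau=x-x_1-\mathcal If(x).
$$
*Then*
$$
\|Tz-x\|_\infty\le K\big(|\langle\mathcal OZ(J),y-\mathcal Ox\rangle|+\|\mathcal I\rho-\tau\|_\infty\big). \tag{9}
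$$

**Proof.** The blocks $I-\frac h2J_{i+1}$ are invertible, so $C(z)$ has full row rank. By Lemma 3, $A$ is positive definite on its null space. The linear system that determines $Tz$ and its multipliers is therefore nonsingular, which proves the first assertion.

The point $x+w$ satisfies the constraints in (2) exactly when
$$
w=w_1+\mathcal I(Jw)+\mathcal I\rho-\tau.
$$
The solutions are $w=Za+p$ with $a\in R^m$, where $Z=Z(J)$ and $p=\mathcal I\rho-\tau+\mathcal I(Jp)$. Lemma 1 gives $\|p\|_\infty\le K\|\mathcal I\rho-\tau\|_\infty$. The minimizing $a$ satisfies
$$
\langle\mathcal OZ,\mathcal OZ\rangle a=\langle\mathcal OZ,\,y-\mathcal Ox-\mathcal Op\rangle,
$$
and the matrix on the left has a bounded inverse by Lemma 3. ■

From now on write
$$
\eta=\|\varepsilon\|_S+h^2.
$$
Take $x=x^*$ in (9) and use (4)–(7). Under (8) this gives
$$
\|Tz-x^*\|_\infty\le K\big(\eta+\|\rho^*\|_S\big),\qquad \rho^*=f(z)+f_x(z)(x^*-z)-f(x^*). \tag{10}
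$$
This estimate does not require $z$ to be close to $x^*$.

## 3 The solution of the estimation problem

**Theorem 5** *There are $\omega,\eta_0>0$, independent of $n$, with the following property. If $\eta\le\eta_0$, then the estimation problem has exactly one stationary point $\hat x$ in $U=\{x:\|x-x^*\|_\infty\le\omega\}$, and*
$$
\|\hat x-x^*\|_\infty+\max_i|\hat\lambda_i|\le K\eta. \tag{11}
$$
*Moreover $T$ maps $U$ into itself, and for $z\in U$*
$$
\|Tz-\hat x\|_\infty\le K\big(\eta+\|z-\hat x\|_\infty\big)\|z-\hat x\|_\infty\le\tfrac12\|z-\hat x\|_\infty. \tag{12}
$$

**Proof.** Take $R=1+\max_t|f_x(t,x^*(t))|$. For small $\omega$, condition (8) holds throughout $U$, and the constants below do not depend on $\omega$. By (10),
$$
\|Tz-x^*\|_\infty\le K\big(\eta+\|z-x^*\|_\infty^2\big).
$$
If $K\omega\le1/2$ and $K\eta_0\le\omega/2$, then $T$ maps $U$ continuously into itself. Brouwer's theorem supplies a fixed point $\hat x$, and the same inequality gives $\|\hat x-x^*\|_\infty\le2K\eta$. By (2), the fixed points of $T$ in $U$ are precisely the stationary points in $U$.

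Put $\hat r=y-\mathcal O\hat x$, $\hat J=f_x(\hat x)$ and $\hat Z=Z(\hat J)$. Stationarity and the bound just obtained give
$$
\langle\mathcal O\hat Z,\hat r\rangle=0,\qquad \|\hat r\|_S\le K\eta. \tag{13}
$$
Now apply (9) with $x=\hat x$. Here $\tau=0$ and $\|\rho\|_\infty\le K\|z-\hat x\|_\infty^2$. By (13), (4) and (7),
$$
|\langle\mathcal OZ(J),\hat r\rangle|=|\langle\mathcal O(Z(J)-\hat Z),\hat r\rangle|\le K\eta\|z-\hat x\|_\infty.
$$
This proves the first inequality in (12). The second holds if $\omega$, and then $\eta_0$, are chosen small enough. Uniqueness follows from (12).

With $\hat\lambda_0=\hat\lambda_n=0$, the necessary conditions are
$$
(C^T\hat\lambda)_i=\hat\lambda_{i-1}-\hat\lambda_i-\frac h2\hat J_i^T(\hat\lambda_{i-1}+\hat\lambda_i)=\frac1n\mathcal O^T\hat r_i,\qquad 1\le i\le n. \tag{14}
$$
Summing over $i\le j$ gives $|\hat\lambda_j|\le K\|\hat r\|_S+Kh\sum_{i\le j}|\hat\lambda_i|$. Gronwall's inequality and (13) complete the proof of (11). ■

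The bound (11) replaces the multiplier estimate of [10, Theorem 7]. It holds for each error vector separately, so no distributional assumption is involved.

## 4 The rate of the Bock iteration

For $a\in R^m$ let $Y_a$ be the second variation of the solution, defined by
$$
Y_a'=f_x(t,x^*)Y_a+f_{xx}(t,x^*)(Xa,Xa),\qquad Y_a(0)=0.
$$
Remove from $\mathcal OY_a$ its projection onto the columns of $\mathcal OX$, by setting
$$
N_a=\mathcal O(Y_a-Xb_a),\qquad b_a=M^{-1}\int_0^1X^T\mathcal O^T\mathcal OY_a\,dt.
$$
Then $Y_a$ and $N_a$ are of class $C^2$ in $t$ and quadratic in $a$, and $\int_0^1N_a^T\mathcal OX\,dt=0$. For bounded measurable $s:[0,1]\to R^k$ define
$$
\Psi(s)=\max_{a^TMa=1}|\ell_a(s)|,\qquad \ell_a(s)=N_a(1)^Ts(1)-\int_0^1N_a'(t)^Ts(t)\,dt.
$$
The functional $\Psi$ is a seminorm, and $\Psi(s)\le K\sup_t|s(t)|$. For the partial sum path
$$
s_n(t)=\frac1n\sum_{i\le nt}\varepsilon_i,
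$$
integration by parts gives $\ell_a(s_n)=\frac1n\sum_iN_a(i/n)^T\varepsilon_i$.

**Theorem 6** *If $\eta\le\eta_0$, then the convergence rate multiplier at $\hat x$ satisfies*
$$
|\varpi_n-\Psi(s_n)|\le K\big(\|\varepsilon\|_S^2+n^{-2}\big). \tag{15}
$$
*In particular, $\varpi_n\le K\eta$.*

**Proof.** By [10, Corollary 4], $\varpi_n$ is the spectral radius of $(Q^TAQ)^{-1}Q^TBQ$, where $Q$ is an orthonormal basis of the null space of $C$. Passing to the basis $\hat Z$ is a similarity transformation. Hence
$$
\varpi_n=\max_{|a|=1}\frac{|a^THa|}{a^T\hat Ma},\qquad \hat M=\langle\mathcal O\hat Z,\mathcal O\hat Z\rangle,\qquad H=-\sum_i\hat Z_i^TB_i\hat Z_i, \tag{16}
$$
where the $B_i$ are the blocks of the block diagonal matrix $B$. Put $\zeta=\eta+h$. By (7) and (11),
$$
\|\hat Z-X\|_V\le K\zeta,\qquad \hat M=M+O(\zeta). \tag{17}
$$

Fix a unit vector $a$. All the estimates below are uniform in $a$. The first step is to eliminate the multipliers. Put $q_i=f_{xx}(t_i,\hat x_i)(\hat Z_ia,\hat Z_ia)$, and let $\hat Y$ solve $\hat Y=\mathcal I(\hat J\hat Y+q)$. Then $(C\hat Y)_i=\frac h2(q_i+q_{i+1})$. Using (14) and then (13),
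$$
a^THa=\frac h2\sum_{i=1}^n(\hat\lambda_{i-1}+\hat\lambda_i)^Tq_i=\hat\lambda^TC\hat Y=\langle\mathcal O\hat Y,\hat r\rangle=\langle\mathcal O(\hat Y-\hat Zb_a),\hat r\rangle.
$$
By (6), (11) and (17), the samples of $Y_a$ satisfy $Y_a=\mathcal I(\hat JY_a+q)+b$ with $\|b\|_V\le K\zeta$. Lemma 1 gives $\|\hat Y-Y_a\|_V\le K\zeta$. Together with (4), (13) and (17), this yields
$$
a^THa=\langle N_a,\hat r\rangle+O(\zeta^2).
$$

The second step replaces the residuals by the errors. Put $e=\hat x-x^*$, so that $\hat r=\varepsilon-\mathcal Oe$. Taylor's theorem, (6) and (11) show that $e=e_1+\mathcal I(J^*e)+O(\zeta^2)$ in the maximum norm. By Lemma 1 and (7),
$$
e=Z^*e_1+O(\zeta^2)=Xe_1+O(\zeta^2).
$$
Also $\langle N_a,\mathcal OX\rangle=O(h)$, since the corresponding integral vanishes. Thus $\langle N_a,\mathcal Oe\rangle=O(\zeta^2)$, and
$$
a^THa=\langle N_a,\varepsilon\rangle+O(\zeta^2).
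$$

Finally, $t_i=i/n+h(i/n-1)$, and the function $N_a(t+h(t-1))-N_a(t)$ is $O(h)$ in $C^1[1/n,1]$. So (4) gives $\langle N_a,\varepsilon\rangle=\ell_a(s_n)+O(h\eta)$. It follows that $a^THa=\ell_a(s_n)+O(\zeta^2)$, where $\ell_a(s_n)=O(\eta)$. Substituting this and (17) in (16) gives $\varpi_n=\Psi(s_n)+O(\zeta^2)$, which is (15). ■

For the probabilistic statements, set $\varpi_n=1$ on the event $\eta>\eta_0$.

**Corollary 7**

*(a) Let the errors be independent and centred, or more generally martingale differences, with $\mathbb E|\varepsilon_i|^2\le\sigma^2$. If $L>0$ and $L\sigma n^{-1/2}+h^2\le\eta_0$, then with probability at least $1-L^{-2}$,*
$$
\varpi_n\le K\big(L\sigma n^{-1/2}+h^2\big).
$$

*In the remaining parts, let the errors be the first $n$ terms of one independent, identically distributed, centred sequence.*

*(b) If the errors have finite covariance matrix $\Sigma$, then $n^{1/2}\varpi_n$ converges in distribution to $\Psi(\Sigma^{1/2}W)$, where $W$ is a standard Wiener process in $R^k$. Also, almost surely,*
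$$
\limsup_{n\to\infty}\Big(\frac n{2\log\log n}\Big)^{1/2}\varpi_n=\gamma,\qquad \gamma^2=\max_{a^TMa=1}\int_0^1N_a^T\Sigma N_a\,dt. \tag{18}
$$

*(c) If $\mathbb E|\varepsilon_1|^p<\infty$ with $1\le p<2$, then $\varpi_n=o(n^{1/p-1})$ almost surely. In particular, a first moment suffices for $\varpi_n\to0$.*

*(d) Let $k=1$, let $N_a\not\equiv0$ for some $a$, and let $\mathbb E|\varepsilon_1|^{4/3}<\infty$. Then $\varpi_n=O_p(n^{-1/2})$ if and only if the variance is finite. If it is infinite, then $n^{1/2}\varpi_n\to\infty$ in probability.*

**Proof.** Parts (a) and (c) follow from $\varpi_n\le K\eta$ and the results (P1) and (P2) of the Appendix. In (b)–(d), (P2) also shows that almost surely $\eta\le\eta_0$ for all large $n$.

In (b), (P4) shows that the remainder in (15) is almost surely $O(n^{-1}\log\log n)$. The limit law follows from (P3) and the continuity of $\Psi$. By (P4), the upper limit in (18) equals
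$$
\max_{a^TMa=1}\ \sup_{\int|g|^2\le1}\Big|\int_0^1N_a^T\Sigma^{1/2}g\,dt\Big|=\gamma.
$$

In (d), only the case of infinite variance remains. By (P2) with $p=4/3$, the remainder in (15) is almost surely $o(n^{-1/2})$. Choose $a$ with $a^TMa=1$ and $N_a\not\equiv0$. There is $c>0$ such that, for large $n$, at least $cn$ of the weights satisfy $|N_a(i/n)|\ge c$. For fixed $L$, apply (P5) with $l=L\sqrt n$ to obtain
$$
\mathbb P\big(n^{1/2}|\ell_a(s_n)|\le L\big)\le KL\Big(\mathbb E\min\{c|\varepsilon_1-\varepsilon_2|,\,L\sqrt n\}^2\Big)^{-1/2}.
$$
The right side tends to zero by monotone convergence. Since $\Psi(s_n)\ge|\ell_a(s_n)|$, the result follows. ■

Thus the order $n^{-1/2}$ found in [10] is exact in probability when $\gamma>0$. An almost sure statement depends on how the samples for different $n$ are related. For a single error sequence with $\gamma>0$, equation (18) shows that a factor $(\log\log n)^{1/2}$ is needed, even for normal errors.

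**Example 8** Take $u'=\beta u$, $\beta'=0$, with $u$ observed, $u^*=1$, $\beta^*=0$, and error variance $\sigma^2$. Then
$$
\mathcal OX=(1,\ t),\qquad \mathcal OY_a=2a_1a_2t+a_2^2t^2,\qquad N_a=a_2^2\big(t^2-t+\tfrac16\big).
$$
The maximum of $a_2^2$ subject to $a^TMa=1$ is $(M^{-1})_{22}=12$, and $\int_0^1(t^2-t+\frac16)^2dt=1/180$. Hence $\gamma=2\sigma/\sqrt5$, and $n^{1/2}\varpi_n$ tends in distribution to the absolute value of a centred normal variable with variance $4\sigma^2/5$.

## 5 The Bock iteration started from the data

Suppose now that
$$
x=(u,v),\qquad \mathcal Ox=u,\qquad f(t,u,v)=f_0(t,u)+G(t,u)v. \tag{19}
$$
The vector $v$ contains the parameters and any unobserved states. The dependence on $u$ may be nonlinear, and the solution of the ODE is in general a nonlinear function of the parameters. No identifiability assumption beyond (3) is made.

Let $z=(u^0,v^0)$, $d=u^0-u^*$ and $J=f_x(z)$. Substitution of (19) gives the identities
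$$
(J-J^*)\Pi=\begin{bmatrix}0&G(u^0)-G(u^*)\end{bmatrix}, \tag{20}
$$
$$
\rho^*=f(u^0,v^*)-f(u^*,v^*)-f_u(u^0,v^0)\,d. \tag{21}
$$
Both expressions vanish when $d=0$, whatever the value of $v^0$.

**Theorem 9** *Assume (19). For every $R$ there are $\eta_R\in(0,\eta_0]$ and $\omega_R>0$ such that the following hold when $\eta\le\eta_R$.*

*(a) Every $x$ that satisfies (1) and $\|x\|_\infty\le R$ obeys*
$$
\Phi(x)-\Phi(\hat x)\ge c\|x-\hat x\|_\infty^2.
$$

*(b) The undamped iteration converges to $\hat x$ from every $z=(u^0,v^0)$ with $\|z\|_\infty\le R$ and $\|u^0-u^*\|_2\le\omega_R$.*

**Proof.** For (a), put $w=x-\hat x$. Then $f(x)-f(\hat x)=Jw$, where
$$
J=\begin{bmatrix}\int_0^1f_u(\hat u+\theta(u-\hat u),v)\,d\theta&\ G(\hat u)\end{bmatrix}.
$$
Both points satisfy (1), so $w=Z(J)w_1$. The matrix $J$ is bounded in terms of $R$, and $(J-J^*)\Pi=O(\eta)$. For small $\eta_R$, Lemma 3 and (7) therefore give $\|w\|_\infty\le K\|\mathcal Ow\|_2$. Also $\|J-\hat J\|_\infty\le K\|w\|_\infty$. By (13), (4) and (7),
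$$
|\langle\mathcal Ow,\hat r\rangle|=|\langle\mathcal O(Z(J)-\hat Z)w_1,\hat r\rangle|\le K\eta\|w\|_\infty^2.
$$
Consequently
$$
\Phi(x)-\Phi(\hat x)=\tfrac12\|\mathcal Ow\|_2^2-\langle\mathcal Ow,\hat r\rangle\ge(c-K\eta)\|w\|_\infty^2,
$$
which proves (a) for small $\eta_R$.

For (b), $f_x(z)$ is bounded in terms of $R$, and the expressions (20) and (21) are bounded pointwise by $K|d_i|$. So (8) holds, with a bound depending on $R$, when $\omega_R$ is small. Then (10) gives $\|Tz-x^*\|_\infty\le K(\eta_R+\omega_R)$. Choose the constants so that this is at most $\omega$, and apply Theorem 5. ■

Part (a) identifies $\hat x$ as the least squares estimate over any prescribed bounded region containing $U$, once $\eta$ is small. It remains to choose $u^0$ from the data. Two choices are considered.

**Block start.** Divide $1,\dots,n$ into $\lceil n^{1/4}\rceil$ consecutive blocks whose lengths differ by at most one. On each block, let $u^0$ be the mean of the observations in that block.

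**Raw start.** Put $u_i^0=y_i$.

The raw start does not approach $u^*$ in $\|\cdot\|_2$ and need not be bounded, so Theorem 9(b) does not cover it in general.

**Theorem 10** *Assume (19), and let the errors be independent and centred with $\mathbb E|\varepsilon_i|^2\le\sigma^2$, where $\sigma$ is arbitrary. Let $u^0$ be either*

*(a) the block start, or*

*(b) the raw start, provided that $f$ is affine in each component of $u$ separately and that the components of each $\varepsilon_i$ are independent.*

*For every $R>0$ and $\alpha>0$ there are $L$ and $n_0$ such that, for $n\ge n_0$, the following holds with probability at least $1-\alpha$. For all $v^0$ with $\|v^0\|_V\le R$, and in particular for all constant guesses with $|v^0|\le R$, the iterates $x^{(j)}=T^j(u^0,v^0)$ are well defined, converge to $\hat x$, and satisfy*
$$
\|x^{(j)}-\hat x\|_\infty\le\Big(\frac L{\sqrt n}\Big)^j,\qquad j=1,2,\dots. \tag{22}
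$$

**Proof.** Constants may now depend also on $\sigma$ and $\alpha$. Put $J=f_x(u^0,v^0)$. It will be shown that, with probability at least $1-\alpha$ and for all the permitted $v^0$,
$$
\|J\|_2\le K,\qquad \|(J-J^*)\Pi\|_S\le Kn^{-1/4},\qquad \eta+\|\rho^*\|_S\le Kn^{-1/2}. \tag{23}
$$

*Case (a).* By (P1), $\|\varepsilon\|_S\le Kn^{-1/2}$ with probability at least $1-\alpha$. For large $n$ the block lengths lie between $\frac12n^{3/4}$ and $2n^{3/4}$. The mean error on a block is therefore at most $4n^{1/4}\|\varepsilon\|_S$ in norm, while $u^*$ varies by $O(n^{-1/4})$ on the block. Hence
$$
\|d\|_\infty\le Kn^{-1/4}.
$$
With (20), this gives the first two bounds in (23).

The sums of $d$ and of $\varepsilon$ over a complete block are equal. A partial sum involves at most one incomplete block, so
$$
\|d\|_S\le\|\varepsilon\|_S+2n^{-1/4}\|d\|_\infty\le Kn^{-1/2}.
$$
Expanding (21) gives, pointwise,
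$$
\rho^*=\big(f_u(u^*,v^*)-f_u(u^*,v^0)\big)d+O(|d|^2).
$$
The coefficient of $d$ is bounded in $\|\cdot\|_V$. Summation by parts now gives the last bound in (23).

*Case (b).* For each nonempty $P\subseteq\{1,\dots,k\}$, let $\varepsilon_i^P$ be the product of the components of $\varepsilon_i$ with indices in $P$. These variables are independent for different $i$. Since the components are independent, they are centred and have variance at most $\sigma^{2|P|}$. By (P1), Markov's inequality and a union bound, with probability at least $1-\alpha$,
$$
\|\varepsilon^P\|_S\le Kn^{-1/2},\qquad \|\varepsilon^P\|_2\le K\qquad\text{for all nonempty }P. \tag{24}
$$
In particular $\eta\le Kn^{-1/2}$.

The function $f$ is a polynomial in $u$ with square-free monomials. Its coefficients are of class $C^3$ in $t$ and affine in $v$. Expand about $u^*$, with $d=\varepsilon$. Then each of $J-f_x(u^*,v^0)$ and $\rho^*$ has the form
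$$
\sum_{P\ne\emptyset}\varepsilon^Pg_P,\qquad \|g_P\|_V\le K.
$$
For the last term of (21) this uses the fact that the derivative of $f$ with respect to a component of $u$ does not depend on that component, so no error component is squared. By (4) and (24), both expressions are $O(n^{-1/2})$ in $\|\cdot\|_S$ and $O(1)$ in $\|\cdot\|_2$. Since $f_x(u^*,v^0)$ is bounded and $f_x(u^*,v^0)\Pi=J^*\Pi$, the bounds (23) follow.

In either case, (23) implies (8) for large $n$, with $K$ in place of $R$. By (10) and (11), $x^{(1)}\in U$ and $\|x^{(1)}-\hat x\|_\infty\le Kn^{-1/2}$. By (12) the subsequent errors decrease to zero, and each is at most
$$
K\big(\eta+\|x^{(1)}-\hat x\|_\infty\big)\le Ln^{-1/2}
$$
times its predecessor. This proves (22). ■

Thus one step gives a $\sqrt n$-consistent estimate, and two steps give the least squares estimate to within $O_p(n^{-1})$. The sample size $n_0$ depends on the model, on $\sigma$ and $\alpha$, and on the size $R$ of the guess. The constants come from Gronwall's inequality and may be large for stiff or unstable equations.

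**Example 11** Let all states be observed, and let $u'=g_0(t,u)+\Gamma(t,u)\beta$. Then (19) holds with $v=\beta$. Condition (3) says that $\Gamma(t,u^*(t))b\equiv0$ only for $b=0$. The block start applies to every such model. The Lotka-Volterra and Lorenz equations are affine in each state separately, so for them the raw start also applies when the error components are independent.

**Example 12** Fitting a sum of exponentials and damped sinusoids of total order $r$ can be written with unobserved states $w_1,\dots,w_{r-1}$ as
$$
u'=w_1-\beta_1u,\qquad w_l'=w_{l+1}-\beta_{l+1}u\quad(1\le l<r),\qquad w_r=0.
$$
This has the form (19) and is affine in the scalar $u$. A solution of the variational equation with $\delta u\equiv0$ satisfies $\sum_l\delta\beta_l\,(u^*)^{(r-l)}=0$. If $u^*$ satisfies no homogeneous constant coefficient equation of order less than $r$, then $\delta\beta=0$, and hence $\delta w=0$. So (3) holds, and Theorem 10(b) applies for any fixed guess of the rates and frequencies.

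**Remark 13** The restriction on $f$ in Theorem 10(b) cannot simply be dropped from (22). Take $u'=u^2+\beta$, $\beta'=0$, with independent, identically distributed, centred errors of variance $\sigma^2$. Apply Lemma 4 at the raw start with $x=(u^*,\beta^*+\sigma^2)$. Almost surely $\|J\|_2$ stays bounded, and (20) vanishes. The only nonzero component of $\mathcal I\rho-\tau$ is $\mathcal I(\sigma^2-\varepsilon^2)$, which tends uniformly to zero by (5) and (P2). The first iterate for $\beta$ therefore tends to $\beta^*+\sigma^2$. The block start removes this bias.

## 6 Appendix

The following standard results are used.

**(P1)** (Kolmogorov, Doob.) For martingale differences with $\mathbb E|\varepsilon_i|^2\le\sigma^2$,
$$
\mathbb P\big(\|\varepsilon\|_S>L\sigma n^{-1/2}\big)\le L^{-2}.
$$

In (P2)–(P4) the sequence $\varepsilon_i$ is independent, identically distributed and centred.

**(P2)** (Kolmogorov, Marcinkiewicz-Zygmund.) If $\mathbb E|\varepsilon_1|^p<\infty$ with $1\le p<2$, then $\sum_{i\le n}\varepsilon_i=o(n^{1/p})$ almost surely. Hence $\|\varepsilon\|_S=o(n^{1/p-1})$ almost surely.

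**(P3)** (Donsker.) If the covariance $\Sigma$ is finite, then $n^{1/2}s_n$ converges in distribution to $\Sigma^{1/2}W$ in the Skorokhod space.

**(P4)** (Strassen [14]; for vectors see [11].) If $\Sigma$ is finite, then almost surely the sequence $(n/(2\log\log n))^{1/2}s_n$ is relatively compact in the uniform norm. Its limit points are exactly the functions $\Sigma^{1/2}\int_0^tg$ with $\int_0^1|g|^2\le1$.

**(P5)** (Esseen [7].) Let $\xi_1,\dots,\xi_n$ be independent real random variables, and let $\xi_i'$ be independent copies of them. There is an absolute constant $K_0$ such that, for all $l>0$,
$$
\mathbb P\Big(\Big|\sum_i\xi_i\Big|\le l\Big)\le K_0\,l\Big(\sum_i\mathbb E\min\{|\xi_i-\xi_i'|,\,l\}^2\Big)^{-1/2}.
$$
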